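# The Complexity of Byzantine-Robust Variance-Reduced Federated Learning over Non-i.i.d. Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex federated learning with $W$ workers, each holding $J$ smooth sample costs, when a fraction $\alpha<1/2$ of the workers may be Byzantine and the data are non-i.i.d. Peng, Wu, Ling and Chen proved linear convergence to a neighborhood of the optimum, at a cost of order $J^2\kappa^2$ rounds per constant-factor contraction, where $\kappa$ is the condition number. Later methods need $J+\kappa+\kappa\sqrt{\alpha J}$ or $J\sqrt\kappa$ rounds. We show that, up to logarithmic factors, the optimal number of rounds is
$$J+\sqrt\kappa+J^{3/4}W^{-1/4}\sqrt\kappa+(\alpha J^2\kappa)^{2/5}.$$
Our method verifies each stochastic epoch with a full gradient, and uses the failed epochs to learn how to cancel the Byzantine messages. Its learning error is order-optimal for every $\alpha<1/2$. The matching lower bound applies to all randomized methods.

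## I. Introduction

In federated learning, a central node trains a model from messages computed by workers on their private data. Some workers may be Byzantine, meaning that they collude and send whatever harms the training most. The central node must limit their influence without knowing who they are.

Two kinds of variation give an attacker cover. The *outer variation* $\delta^2$, between the costs of different regular workers, causes a learning error that no method can remove. The *inner variation*, between the samples of one worker, can be removed by variance reduction, but this takes time.

Peng, Wu, Ling and Chen [1] combine SAGA, resampling with a parameter $s$, and the geometric median. Let the cost be $\mu$-strongly convex, let the samples be $L$-smooth, and put $\kappa=L/\mu$. With $B=\alpha W<W/(2s)$ Byzantine workers, their main theorem gives linear convergence to the learning error
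$$\frac{5dC_{s\alpha}^2\delta^2}{\mu^2},\qquad d=\frac{W-1}{sW-1},\quad C_{s\alpha}=\frac{2-2s\alpha}{1-2s\alpha}.\tag{1}$$
Each constant-factor contraction takes $O(C_{s\alpha}J^2\kappa^2)$ rounds. This paper determines how many rounds are really needed.

### A. Our contributions

Let $\Lambda=\log(WJ\kappa)$ and
$$T^*=J+\sqrt\kappa+\frac{J^{3/4}\sqrt\kappa}{W^{1/4}}+(\alpha J^2\kappa)^{2/5}.\tag{2}$$
The notation $\tilde O$ hides powers of $\Lambda$.

**C1)** For every $B<W/2$, we give a method that converges linearly with $\tilde O(T^*)$ rounds per contraction. Its learning error is $\frac{54\alpha}{1-2\alpha}\frac{\delta^2}{\mu^2}$. This is order-optimal and is below (1) for every admissible $s$. The method does not need to know $\delta$.

**C2)** We prove that every method needs $\Omega(T^*/\Lambda^{3/2})$ rounds, even when $\delta=0$.

**C3)** The two bounds identify the last term of (2) as the cost of robustness. The other terms absorb it when $B\le\sqrt W$. For larger $B$, it can exceed them by a polynomial factor.

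### B. Related works

Variance reduction was introduced as a defense in Byrd-SAGA [2]. Order-optimal learning errors on non-i.i.d. data, with lower bounds, appear in [3], [4]. Faster variance-reduced methods followed in [5], [6], and then in [7]. Without compression and with batch size one, the guarantee of [7] becomes $O(J+\kappa+\kappa\sqrt{\alpha J})$ rounds per contraction.

Accelerated robust methods are studied in [8], [9]. With full local gradients they take $O(J\sqrt\kappa)$ rounds per contraction. The lower bounds of [8] concern bounded-variance oracles and methods built on a given class of aggregators, so they do not cover finite sums.

Without attacks, Katyusha X [10] with batch size $W\le J$ needs $O(J+J^{3/4}W^{-1/4}\sqrt\kappa)$ iterations per contraction on the pooled data. The first three terms of (2) are therefore familiar attack-free rates. What is new here is attaining them under attack, at an additional cost that we prove necessary.

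Our method uses several known tools:

- the SVRG estimator [11];
- accelerated proximal iterations [12], with a Lyapunov analysis as in [13];
- accelerated stochastic approximation [14], with recursive regularization [15], [16];
- the running-sum filter of [17];
- multiplicative updates with a Winnow-type mistake bound [18].

Worker weights are also learned in [19], using auxiliary data at the central node. Our feedback comes from convexity alone.

Our lower bound uses a chain with flat zones, as in [21]. Hiding a link in a small bias shared by all samples is close to the construction of [22] for attack-free nonconvex sums. Hidden paths in trees come from [23], and the mixture argument is standard for Huber contamination [24].

## II. Problem Formulation and Preliminaries

The workers are split into a regular set $\mathcal R$ of size $R$ and a Byzantine set $\mathcal B$. The central node knows only a bound $B\ge|\mathcal B|$, with $1\le B<W/2$. Put $\alpha=B/W$ and $\nu=\alpha/(1-2\alpha)$. We seek
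$$x^*=\arg\min_{x\in\mathbb R^p}f(x),\qquad f=\frac1R\sum_{w\in\mathcal R}f_w,\qquad f_w=\frac1J\sum_{j=1}^Jf_{w,j}.$$
Gradients are denoted by primes.

**Rounds.** In one round, each regular worker evaluates at most one sample gradient and then communicates with the central node. One iteration of [1] is one round. The Byzantine workers know the data, the method and the whole history, including the current messages. They do not know future random draws.

**Robust mean.** Given $z_1,\dots,z_W$, choose the point whose $W-B$ nearest points, itself included, have the smallest sum of squared distances to it. Let $\mathrm{agg}(z_1,\dots,z_W)$ be the mean of those $W-B$ points. This variant of Krum [20] satisfies a bound of the kind studied in [4].

**Property 1.** *With $\bar z=\frac1R\sum_{w\in\mathcal R}z_w$,*
$$\|\mathrm{agg}(z_1,\dots,z_W)-\bar z\|^2\le\frac{6\nu}R\sum_{w\in\mathcal R}\|z_w-\bar z\|^2.$$

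A *full pass* at $x$ takes $J$ rounds. Each regular worker sends $f_w'(x)$, and the central node stores the robust mean $\hat g(x)$ of all messages.

## III. Algorithm Development

The outer loop approximately minimizes a sequence of functions
$$F(x)=f(x)+\frac\lambda2\|x-\bar y\|^2,\qquad\lambda=L/\chi.$$
A full pass gives the estimate $\hat F'(x)=\hat g(x)+\lambda(x-\bar y)$. An *epoch* tries to reduce $\|\hat F'\|$ by a constant factor using stochastic gradients. If it fails, its output is discarded and the worker weights are updated.

Up to logarithms, we will need $\sqrt{\kappa/\chi}$ successful epochs, and the attacker can spoil only $1+\alpha^2\chi^2/J$ others. Balancing these counts gives the exponent $2/5$. We set
$$\chi=\min\big\{\kappa,\ \sqrt{JW},\ (J\sqrt\kappa/\alpha^2)^{2/5}\big\}\ge1.\tag{3}$$
Let $\tau>0$ solve $\lambda\tau^2=\mu(1+2\tau)$. The remaining parameters are
$$\ell=1+\lceil\log_2\chi\rceil,\quad\theta=\frac1{57600\,\ell^3},\quad\Theta=\frac{\theta\chi}{\sqrt J}+\frac{60}{\alpha\theta},\quad\beta=\frac\theta{48\alpha\Theta},$$
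$$K=\Big\lceil\frac{\log(100\kappa)}{\log(1+\tau/2)}\Big\rceil,\quad H=\lceil\log_{10/9}(180\kappa^3)\rceil,\quad M=\Big\lceil\frac{2\log W}{\beta^2}\Big\rceil,\quad I=\lceil\log_{5/4}(100\kappa)\rceil,$$
$$\iota=\log\big(200\kappa^2(W+1)(KH+M)\big),\quad m=\Big\lceil\max\Big\{700\,\ell\sqrt\chi,\ \frac{4096\,\iota J}{\ell\theta^2}\Big\}\Big\rceil,\quad n=\ell m.$$

**Inner solver.** An epoch starts from an anchor $\tilde x$ with stored residual $\rho=\|\hat F'(\tilde x)\|>0$. It runs Algorithm 1, where $b_k=\frac{2k}{m(m+1)}$.

> **Algorithm 1: Inner solver**
>
> Set $u_0=\tilde x$. For $i=0,\dots,\ell-1$:
> 1. Set $\lambda_i=2^i\lambda$, $r_i=2\rho/\lambda_i$ and $z_0=\bar z_0=u_i$.
> 2. For $k=1,\dots,m$, with $t=im+k$:
>    - Broadcast $y_t=\frac{k-1}{k+1}\bar z_{k-1}+\frac2{k+1}z_{k-1}$ and form an estimate $\hat v^t$ of $F'(y_t)$.
>    - Set $g_t=\hat v^t+\sum_{j=1}^i\lambda_{j-1}(y_t-u_j)$.
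>    - Let $z_k$ be the projection of $z_{k-1}-\frac{b_k}{2\ell\theta\lambda_i}g_t$ onto the ball with center $u_i$ and radius $r_i$.
>    - Set $\bar z_k=\frac{k-1}{k+1}\bar z_{k-1}+\frac2{k+1}z_k$.
> 3. Set $u_{i+1}=\bar z_m$.
>
> Return $x^+=u_\ell$.

We record the effect of estimation errors through linear maps $A_t:\mathbb R^p\to(\mathbb R^{p+1})^\ell\times(\mathbb R^p)^n$. For $t=im+k$, the vector $A_te$ has
$$\frac{b_k}{4\ell}\Big(e,\frac{\langle e,z_{k-1}-u_i\rangle}{r_i}\Big)\ \text{ in the block of level }i,\qquad\frac{b_k}{4\ell}e\ \text{ in the block of step }t,$$
and zeros elsewhere. The map $A_t$ is known before the samples of step $t$ are drawn, and $\|A_t\|\le\sqrt3\,b_k/(4\ell)\le1/n$.

**Aggregation.** At step $t$, each regular worker independently draws a uniform index $j$ and sends
$$v_w^t=f_{w,j}'(y_t)-f_{w,j}'(\tilde x)+f_w'(\tilde x)+\lambda(y_t-\bar y).$$
The central node keeps the running sums $X_w^t=\sum_{i\le t}A_iv_w^i$ of all workers. Starting each epoch with $S_0=\{1,\dots,W\}$, it sets
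$$S_t=\{w\in S_{t-1}:\ \|X_w^t-X_{w'}^t\|\le2\Theta\rho\text{ for more than }W/2\text{ workers }w'\}.$$
Let $\bar v^t$ be the mean message over $S_t$, or zero if $S_t$ is empty. Given a probability vector $\pi$ on the workers, fixed during the epoch, the estimate is
$$\hat v^t=\bar v^t-2\alpha\sum_{w\in S_t}\pi_w(v_w^t-\bar v^t).\tag{4}$$
Thus $\pi$ is a guess of who is Byzantine, and (4) subtracts their contribution. Define
$$Y_w=\sum_{t:\,w\in S_t}A_t(v_w^t-\bar v^t),\qquad X(\pi')=\sum_tA_t\bar v^t-2\alpha\sum_w\pi_w'Y_w,$$
so that $X(\pi)=\sum_tA_t\hat v^t$.

**Verification.** The epoch ends with a full pass at $x^+$. If $\|\hat F'(x^+)\|\le0.9\rho$, the epoch is *accepted* and $x^+$ becomes the anchor. Otherwise it is *rejected* and the anchor is kept.

After a rejection, let $\mathcal K$ be the closure of the set of vectors $\sum_tA_t\Phi'(y_t)$, where $\Phi$ ranges over the $\lambda$-strongly convex, $(L+\lambda)$-smooth functions with
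$$\|\Phi'(\tilde x)\|\le2\rho,\qquad\|\Phi'(x^+)-\hat F'(x^+)\|\le0.8\rho.\tag{5}$$
This set is convex, and Lemma 1 below implies that it does not contain $X(\pi)$. If $\mathcal K$ is empty, $\pi$ is unchanged. Otherwise, let $a$ be the unit vector pointing from the projection of $X(\pi)$ on $\mathcal K$ toward $X(\pi)$, and update
$$\pi_w^+\propto\pi_w\exp(\beta s_w),\qquad s_w=\frac{\langle a,Y_w\rangle}{12\Theta\rho}.\tag{6}$$

The projection is a convex program of polynomial size. Indeed, by [25], triples $(y_i,g_i,\phi_i)$ are points, gradients and values of a convex $L$-smooth function exactly when
$$\phi_i\ge\phi_j+\langle g_j,y_i-y_j\rangle+\|g_i-g_j\|^2/(2L)\quad\text{for all }i,j.$$
This applies to $\Phi-\frac\lambda2\|\cdot\|^2$. We treat the program as solved exactly. It uses no sample gradients.

> **Algorithm 2: One cycle, started at $\bar x$**
>
> 1. Make a full pass at $\bar x$ and set $G=\|\hat g(\bar x)\|$. If $G=0$, return $\bar x$.
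> 2. For each tolerance $\varepsilon\in\{(4/5)^iG:0\le i\le I\}$, perform the following *run*. Abandon it if it needs more than $KH+M$ epochs.
>    - Set $x_0=q_0=\bar x$ and let $\pi$ be uniform.
>    - For $k=0,\dots,K-1$:
>      - Set $\tilde x=\bar y=\frac{(1+\tau)x_k+\tau q_k}{1+2\tau}$ and make a full pass there.
>      - Perform epochs while $\|\hat F'(\tilde x)\|>\varepsilon$.
>      - Set $x_{k+1}=\tilde x$ and $q_{k+1}=x_{k+1}+(x_{k+1}-x_k)/\tau$.
>    - Output $(x_K+q_K)/2$.
> 3. Return the output of the completed run with the smallest $\varepsilon$, or $\bar x$ if no run was completed.

The method repeats cycles, starting from $x^0$. An epoch takes at most $2n+J$ rounds, so each cycle can be padded to
$$T_0=J+(I+1)\big(KJ+(KH+M)(2n+J)\big)$$
rounds. We write $x^k$ for the latest cycle output after $k$ rounds, with $x^k=x^0$ for $k<T_0$.

## IV. Theoretical Analysis

All proofs are in the appendices.

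### A. Assumptions

**Assumption 1.** The function $f$ is $\mu$-strongly convex. Each $f_{w,j}$ with $w\in\mathcal R$ has an $L$-Lipschitz gradient.

**Assumption 2.** For all $x$, $\ \frac1R\sum_{w\in\mathcal R}\|f_w'(x)-f'(x)\|^2\le\delta^2$.

These are the assumptions behind the main theorem of [1]. Smoothness is stated there for $f$, but the SAGA variance bound in its proof applies it to each sample. Neither the samples nor the local costs need to be convex, and no bound on the inner variation is assumed.

By Property 1, every full pass satisfies
$$\|\hat F'(x)-F'(x)\|=\|\hat g(x)-f'(x)\|\le\zeta:=\sqrt{6\nu}\,\delta.\tag{7}$$

### B. Concentration properties

The first lemma is deterministic. It says that the inner solver succeeds whenever one linear function of its errors is small.

**Lemma 1.** *For arbitrary vectors $\hat v^t$, Algorithm 1 satisfies $\|y_t-\tilde x\|\le4\rho/\lambda$. Let $\Phi$ be $\lambda$-strongly convex and $(L+\lambda)$-smooth, with $\|\Phi'(\tilde x)\|\le2\rho$. If $\|\sum_tA_t(\hat v^t-\Phi'(y_t))\|\le\theta\rho$, then $\|\Phi'(x^+)\|\le\rho/10$.*

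The second lemma provides one weight vector that is accurate in every epoch. Since $2\alpha R>|\mathcal B|$, the following is a probability vector:
$$\pi_w^*=\frac{\mathbf 1\{w\in\mathcal B\}}{2\alpha R}+\frac1W\Big(1-\frac{|\mathcal B|}{2\alpha R}\Big).$$

**Lemma 2.** *Consider an epoch with $\rho\ge\zeta$. Conditionally on the past, with probability at least $1-2(W+1)e^{-\iota}$,*
$$\max_w\|Y_w\|\le12\Theta\rho,\qquad\Big\|X(\pi^*)-\sum_tA_tF'(y_t)\Big\|\le\frac{\theta\rho}2.\tag{8}$$

Each rejection therefore separates $\pi$ from $\pi^*$ with a margin, which limits the number of rejections.

**Lemma 3.** *In a run with $\varepsilon\ge\frac54\zeta$, as long as every epoch satisfies (8), at most $M$ epochs are rejected.*

**Remark 1.** The concentration bound of [1] charges for the attack at every iteration. Lemma 3 charges for it once over a whole run. The estimates in a single epoch may be poor, but accepting a point is always safe by (7).

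### C. Main theorem

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $1\le B<W/2$. Under every attack by at most $B$ workers,*
$$\mathbb E\|x^k-x^*\|^2\le10^{-\lfloor k/T_0\rfloor}\|x^0-x^*\|^2+\frac{54\,\alpha}{1-2\alpha}\cdot\frac{\delta^2}{\mu^2}.$$
*Moreover, $T_0\le C\Lambda^{21}T^*$ for an absolute constant $C$.*

| Method | Rounds per contraction | Learning error |
|---|---|---|
| Peng et al. [1] | $O(C_{s\alpha}J^2\kappa^2)$ | $5dC_{s\alpha}^2\delta^2/\mu^2$ |
| Byz-VR-MARINA 2.0 [7] | $O(J+\kappa+\kappa\sqrt{\alpha J})$ | $O(\alpha\delta^2/\mu^2)$ |
| Accelerated, full gradients [8], [9] | $O(J\sqrt\kappa)$ | $O(\alpha\delta^2/\mu^2)$ |
| **Theorem 1** | $\tilde O(T^*)$ | $54\nu\delta^2/\mu^2$ |

*Table I. Comparison of guarantees. The two middle rows assume that $\alpha$ is bounded away from $1/2$.*

Up to a constant, $T^*$ is at most every earlier entry. It is clearly $O(J\sqrt\kappa)$. Also,
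$$J^{3/4}W^{-1/4}\sqrt\kappa\le J+\kappa\sqrt{J/W},\qquad(\alpha J^2\kappa)^{2/5}\le J+\alpha\kappa\sqrt J,$$
and $1/W\le\alpha$. The gain can be polynomial. For $W=J=\kappa$ and constant $\alpha$, the four rows give $J^4$, $J^{3/2}$, $J^{3/2}$ and $J^{6/5}$.

**Remark 2.** The learning error improves on (1), constants included. We have $sd\ge4/5$, because $d=1$ when $s=1$ and $W\ge5$ when $s\ge2$. The inequality $(1-3s\alpha)^2\ge0$ gives $C_{s\alpha}^2\ge16s\alpha/(1-2s\alpha)$. Hence $5dC_{s\alpha}^2\ge64\nu$.

The order $\nu\delta^2/\mu^2$ is optimal, by the argument of [3], [4]. Let $B$ workers hold $\frac\mu2(x-z)^2$ and the others hold $\frac\mu2x^2$, where $\mu^2z^2B(W-2B)=\delta^2(W-B)^2$. A regular set of size $W-B$ may contain all or none of the former. These cases cannot be distinguished, and their minimizers are $\sqrt\nu\,\delta/\mu$ apart.

### D. Lower bound

A *method* is now any randomized protocol in which each regular worker obtains, in each round, the value and gradient of one of its samples at one point. Points and indices may be chosen adaptively. Communication and all other computation are unrestricted.

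**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $J\ge1$, $L\ge\mu>0$ and $1\le B<W/2$. For every method that outputs $\hat x$ after $T\le cT^*/\Lambda^{3/2}$ rounds, there are a dimension, a problem satisfying Assumptions 1 and 2 with $\delta=0$, and an attack by at most $B$ workers, such that*
$$\mathbb E\|\hat x-x^*\|^2\ge\tfrac1{128}\|x^0-x^*\|^2>0.$$

Thus no guarantee of the form in Theorem 1 holds with a contraction time of smaller order than $T^*/\Lambda^{3/2}$, whatever coefficient multiplies $\delta^2$.

**Remark 3.** The last term of (2) equals
$$(B^2/W)^{1/5}\cdot J^{1/5}\big(J^{3/4}W^{-1/4}\sqrt\kappa\big)^{4/5}.$$
It therefore exceeds the sum of the other terms by a factor of at most $(B^2/W)^{1/5}$. This factor is attained, up to a constant, when $\kappa=\sqrt{JW}$ and $W\le J^3$.

## V. Conclusions

We have determined, up to logarithmic factors, the number of rounds needed for a constant-factor contraction in the setting of [1]. Our method attains it with linear convergence and an order-optimal learning error.

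The result is theoretical. We report no experiments, and the constant and logarithmic factors in $T_0$ are large. The lower bound concerns constant relative accuracy, and it uses nonconvex samples in high dimension, as the assumptions permit. We leave open the optimal complexity when every sample is convex.

## Appendix A: Proofs of Property 1 and Lemma 1

*Proof of Property 1.* For an index set $U$, let $\bar z_U$ be its mean and $V_U$ its mean squared deviation. For nonempty $U'\subseteq U$, the between-group variance is at most $V_U$, which gives
$$\|\bar z_{U'}-\bar z_U\|^2\le\frac{|U\setminus U'|}{|U'|}V_U.$$
Let $S$ be the selected set. The mean of the $W-B$ smallest squared distances from a point is at most the mean over $\mathcal R$. Hence
$$V_S\le\min_{w\in\mathcal R}\frac1R\sum_{w'\in\mathcal R}\|z_{w'}-z_w\|^2\le2V_{\mathcal R}.$$
The set $S\cap\mathcal R$ has at least $W-2B$ elements, and it omits at most $B$ elements of each of $S$ and $\mathcal R$. So $\|\bar z_S-\bar z_{\mathcal R}\|\le(1+\sqrt2)\sqrt{\nu V_{\mathcal R}}$, and $(1+\sqrt2)^2<6$. ∎

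*Proof of Lemma 1.* All points of level $i$ lie within $r_i$ of $u_i$, and $\sum_ir_i\le4\rho/\lambda$. This proves the first claim.

Let $\Phi_i=\Phi+\sum_{j=1}^i\frac{\lambda_{j-1}}2\|\cdot-u_j\|^2$, with minimizer $u_i^*$. This function is $\lambda_i$-strongly convex and $(L+\lambda_i)$-smooth. Put $\omega=\rho/(30\ell)$ and $\epsilon=4\ell\theta\rho=\omega^2/(16\rho)$. We claim that
$$\|u_i-u_i^*\|\le r_i\quad\Longrightarrow\quad\|u_{i+1}-u_i^*\|\le\omega/\lambda_i.\tag{9}$$

Fix $i$. Write $e_k=\hat v^t-\Phi'(y_t)=g_t-\Phi_i'(y_t)$, $\Sigma_k=k(k+1)/2$ and $\eta=r_i/(\epsilon\Sigma_m)$. The step length at index $k$ is $\eta k$. Since $m\ge700\ell\sqrt\chi$,
$$\eta(L+\lambda_i)\le\frac{4\chi\cdot14400\,\ell^2}{m^2/2}\le\frac14.$$
Smoothness and convexity give
$$\Sigma_k\Phi_i(\bar z_k)\le\Sigma_{k-1}\Phi_i(\bar z_{k-1})+k\Phi_i(u_i^*)+k\langle g_t-e_k,z_k-u_i^*\rangle+\frac{\|z_k-z_{k-1}\|^2}{4\eta}.$$
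Since $u_i^*$ lies in the ball, the projection step gives
$$k\langle g_t,z_k-u_i^*\rangle\le\frac{\|z_{k-1}-u_i^*\|^2-\|z_k-u_i^*\|^2-\|z_k-z_{k-1}\|^2}{2\eta}.$$
Young's inequality gives
$$-k\langle e_k,z_k-u_i^*\rangle\le k\langle e_k,u_i^*-z_{k-1}\rangle+\eta k^2\|e_k\|^2+\frac{\|z_k-z_{k-1}\|^2}{4\eta}.$$
Summing over $k$ and dividing by $\Sigma_m$,
$$\Phi_i(u_{i+1})-\Phi_i(u_i^*)\le\frac{r_i\epsilon}2+\Big\langle\sum_kb_ke_k,u_i^*-u_i\Big\rangle-\sum_kb_k\langle e_k,z_{k-1}-u_i\rangle+\frac{r_i}\epsilon\sum_kb_k^2\|e_k\|^2.$$
By the hypothesis and the definition of $A_t$, each of the last three terms is at most $r_i\epsilon$. Strong convexity then gives $\|u_{i+1}-u_i^*\|^2\le8r_i\epsilon/\lambda_i=\omega^2/\lambda_i^2$, proving (9).

The premise of (9) holds for $i=0$, because $\|\Phi'(\tilde x)\|\le2\rho$. The inequalities $\Phi_{i+1}(u_{i+1}^*)\le\Phi_{i+1}(u_i^*)$ and $\Phi_i(u_i^*)\le\Phi_i(u_{i+1}^*)$ imply
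$$\|u_{i+1}-u_{i+1}^*\|\le\|u_{i+1}-u_i^*\|\le\omega/\lambda_i\le r_{i+1}.$$
So (9) applies at every level.

For $i\ge1$ it follows that $\|u_{i+1}-u_i\|\le\frac32\omega/\lambda_{i-1}$, and hence $\|u_\ell-u_i\|\le3\omega/\lambda_{i-1}$. Since $\lambda_{\ell-1}\ge L$,
$$\|\Phi'(u_\ell)\|\le\|\Phi_{\ell-1}'(u_\ell)\|+\sum_{i=1}^{\ell-1}\lambda_{i-1}\|u_\ell-u_i\|\le2\omega+3(\ell-1)\omega\le\frac\rho{10}.\qquad∎$$

## Appendix B: Proofs of Lemmas 2 and 3

We use Pinelis' inequality [26, Theorem 3.5]. If a martingale in a Hilbert space starts at zero and has $N$ increments of norm at most $b$, then its norm ever exceeds $b\sqrt{2N\iota}$ with probability at most $2e^{-\iota}$.

*Proof of Lemma 2.* **Sampling noise.** For $w\in\mathcal R$, let $\xi_w^t=v_w^t-f_w'(y_t)-\lambda(y_t-\bar y)$. Given the history before step $t$, these vectors are independent and centered. Their norms are at most $2L\|y_t-\tilde x\|\le8\chi\rho$.

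Apply Pinelis' inequality to each regular worker, and to their average viewed as a martingale with $nR$ increments. Recall that $n\ge4096\iota J/\theta^2$, $R>W/2$ and $\chi^2\le JW$. With the stated probability,
$$\max_{w\in\mathcal R,\,t}\Big\|\sum_{i\le t}A_i\xi_w^i\Big\|\le8\chi\rho\sqrt{\frac{2\iota}n}\le\frac{\Theta\rho}2,\qquad\Big\|\frac1R\sum_{w\in\mathcal R}\sum_tA_t\xi_w^t\Big\|\le8\chi\rho\sqrt{\frac{2\iota}{nR}}\le\frac{\theta\rho}4.\tag{10}$$
The rest of the proof is deterministic on this event.

**The filter.** For every worker, let $D_w^t=\sum_{i\le t}A_i(v_w^i-F'(y_i))$. For $w\in\mathcal R$, let $h_w=\frac1n\sum_t\|f_w'(y_t)-f'(y_t)\|$. Then
$$\|D_w^t\|\le h_w+\frac{\Theta\rho}2\quad(w\in\mathcal R),\qquad\frac1R\sum_{w\in\mathcal R}h_w^2\le\delta^2\le\frac{\rho^2}{6\nu}.$$
Let $\mathcal G=\{w\in\mathcal R:h_w\le\Theta\rho/2\}$. By Markov's inequality,
$$|\mathcal R\setminus\mathcal G|\le\frac{2(W-2B)}{3\alpha\Theta^2}<\frac{W-2B}2,$$
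so $|\mathcal G|>W/2$. Members of $\mathcal G$ have $\|D_w^t\|\le\Theta\rho$, and hence $\mathcal G\subseteq S_t$ for all $t$. The running sum of any $w\in S_t$ is within $2\Theta\rho$ of that of some member of $\mathcal G$, so $\|D_w^t\|\le3\Theta\rho$.

Let $t_w$ be the last $t\ge0$ with $w\in S_t$, and put
$$Z^t=\sum_{i\le t}A_i(\bar v^i-F'(y_i))=\sum_w\ \sum_{i\le\min(t,t_w)}\frac{D_w^i-D_w^{i-1}}{|S_i|}.$$
The numbers $1/|S_i|$ are nondecreasing and lie in $[1/W,2/W]$. Summation by parts bounds each inner sum by $3\Theta\rho\cdot3/W$, so $\|Z^t\|\le9\Theta\rho$. Since $Y_w=D_w^{t_w}-Z^{t_w}$, we get $\|Y_w\|\le12\Theta\rho$.

**The weights $\pi^*$.** Since $\sum_wY_w=0$,
$$X(\pi^*)-\sum_tA_tF'(y_t)=Z^n-\frac1R\sum_{w\in\mathcal B}Y_w=\frac1R\sum_{w\in\mathcal R}(Z^n+Y_w).$$
For $w\in\mathcal G$, we have $Z^n+Y_w=D_w^n$. For $w\in\mathcal R\setminus\mathcal G$,
$$\|Z^n+Y_w-D_w^n\|\le21.5\,\Theta\rho+h_w\le44h_w\le\frac{88h_w^2}{\Theta\rho}.$$
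The outer variation cancels in $\frac1R\sum_{w\in\mathcal R}D_w^n$, which therefore has norm at most $\theta\rho/4$ by (10). The total is at most $\theta\rho/4+88\rho/(6\nu\Theta)\le\theta\rho/2$, because $\nu\ge\alpha$ and $\Theta\ge60/(\alpha\theta)$. ∎

*Proof of Lemma 3.* Consider a rejected epoch. Every $\Phi$ in the definition of $\mathcal K$ has $\|\Phi'(x^+)\|>\rho/10$. By Lemma 1, $X(\pi)$ is at distance at least $\theta\rho$ from $\mathcal K$.

Since $\rho>\varepsilon\ge\frac54\zeta$, inequality (7) shows that $F$ itself satisfies (5). Thus $\sum_tA_tF'(y_t)\in\mathcal K$, and the projection inequality gives
$$\Big\langle a,X(\pi)-\sum_tA_tF'(y_t)\Big\rangle\ge\theta\rho.$$
By (8), we have $|s_w|\le1$ and
$$24\alpha\Theta\rho\sum_w(\pi_w^*-\pi_w)s_w=\langle a,X(\pi)-X(\pi^*)\rangle\ge\theta\rho/2.$$
That is, $\sum_w(\pi_w^*-\pi_w)s_w\ge\beta$. By (6) and Hoeffding's lemma,
$$\mathrm{KL}(\pi^*\|\pi)-\mathrm{KL}(\pi^*\|\pi^+)=\beta\sum_w\pi_w^*s_w-\log\sum_w\pi_we^{\beta s_w}\ge\frac{\beta^2}2.$$
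The divergence starts at no more than $\log W$, stays nonnegative, and is unchanged by accepted epochs. Hence there are at most $M$ rejections. ∎

## Appendix C: Proof of Theorem 1

Condition on the history through step 1 of a cycle, and put $D=\|\bar x-x^*\|$. By (7),
$$\mu D-\zeta\le G\le LD+\zeta.\tag{11}$$

**Every completed run is accurate.** Let $E_k=f(x_k)-f(x^*)+\frac\mu2\|q_k-x^*\|^2$, so that $E_0\le LD^2$. In outer step $k$, put $e=F'(x_{k+1})$. The stopping rule and (7) give $\|e\|\le\varepsilon+\zeta$. The definitions of $\bar y$, $q_{k+1}$ and $\tau$ give
$$x_{k+1}-x_k=\tau(q_{k+1}-x_{k+1}),\qquad q_{k+1}-q_k=\tau\Big(x_{k+1}-q_{k+1}-\frac{f'(x_{k+1})-e}\mu\Big).$$
Write $u=x_{k+1}-x^*$ and $v=q_{k+1}-x^*$. By convexity and then strong convexity,
$$\begin{aligned}E_{k+1}-E_k&\le\langle f'(x_{k+1}),x_{k+1}-x_k\rangle+\mu\langle v,q_{k+1}-q_k\rangle\\&=\tau\big(-\langle f'(x_{k+1}),u\rangle+\mu\langle v,u-v\rangle+\langle e,v\rangle\big)\\&\le\tau\big(-E_{k+1}-\tfrac\mu2\|u-v\|^2+\|e\|\|v\|\big).\end{aligned}$$
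Moreover,
$$\tfrac12E_{k+1}+\tfrac\mu2\|u-v\|^2\ge\tfrac\mu4\big(\|u\|^2+\|v\|^2+2\|u-v\|^2\big)\ge\tfrac{5\mu}{12}\|v\|^2.$$
Hence $(1+\tau/2)E_{k+1}\le E_k+\frac{3\tau}{5\mu}\|e\|^2$, and
$$E_k\le(1+\tau/2)^{-k}LD^2+\frac{6(\varepsilon+\zeta)^2}{5\mu}.\tag{12}$$
The output of a completed run therefore has squared error at most
$$\frac{E_K}\mu\le\frac{D^2}{100}+\frac{6(\varepsilon+\zeta)^2}{5\mu^2}.\tag{13}$$

**A run with $\varepsilon\ge\frac54\zeta$ is likely to be completed.** Every tolerance is at least $G/(125\kappa)$, so (11) gives $D\le126\kappa\varepsilon/\mu$. By (12), each center satisfies
$$\|\bar y-x^*\|^2\le2E_k/\mu\le179^2\kappa^3\varepsilon^2/\mu^2.$$
The initial residual of an outer step is thus at most $L\|\bar y-x^*\|+\zeta\le180\kappa^3\varepsilon$. So $H$ accepted epochs finish the step.

By Lemma 3, the run is completed if (8) holds in all of its at most $KH+M$ epochs. By Lemma 2 and the choice of $\iota$, this has probability at least $1-1/(100\kappa^2)$.

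**One cycle.** Let $D_+$ be the distance from the returned point to $x^*$. We claim that, with probability at least $1-1/(100\kappa^2)$,
$$D_+^2\le0.02D^2+8\zeta^2/\mu^2.\tag{14}$$
Suppose first that $G\le\frac54\zeta$. Then $D\le\frac94\zeta/\mu$, and every tolerance is at most $\frac54\zeta$. So (14) holds whichever point is returned.

Otherwise, take the smallest tolerance that is at least $\frac54\zeta$. It is at most $\max\{\frac{25}{16}\zeta,(\mu D+\zeta)/100\}$. If its run is completed, the selected tolerance is no larger, and (13) gives (14).

On every outcome, (11) and (13) give $D_+^2\le3\kappa^2D^2+10\zeta^2/\mu^2$. Consequently
$$\mathbb ED_+^2\le0.1D^2+8.1\zeta^2/\mu^2.$$
Iterating over cycles gives the stated bound, since $9\zeta^2=54\nu\delta^2$.

**Number of rounds.** We have $\tau\ge\sqrt{\chi/\kappa}$, so $K=O(\Lambda\sqrt{\kappa/\chi})$. Each of $\ell$, $H$ and $I$ is $O(\Lambda)$. By (3), $\alpha^2\chi^2/J\le\sqrt{\kappa/\chi}$, and therefore
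$$M=O\big(\Lambda(\alpha^2\chi^2/J+\theta^{-4})\big)=O\big(\Lambda^{13}\sqrt{\kappa/\chi}\big).$$
It follows that $\iota=O(\Lambda)$ and $n=O(\Lambda^7J+\Lambda^2\sqrt\chi)$. Thus $T_0=O\big(\Lambda^{21}(J\sqrt{\kappa/\chi}+\sqrt\kappa)\big)$. Finally,
$$J\sqrt{\kappa/\chi}=\max\big\{J,\ J^{3/4}W^{-1/4}\sqrt\kappa,\ (\alpha J^2\kappa)^{2/5}\big\}.\qquad∎$$

## Appendix D: Proof of Theorem 2

By scaling and translation, take $\mu=1$, $L=\kappa$ and $x^0=0$. Symbols introduced here are local to this appendix. For $g\in\mathbb R^J$, we write $\bar g$ for the mean of its entries.

### Step 1: Fewer than $J$ rounds do not suffice

Let all workers be regular, with
$$f_{w,j}(x)=\tfrac12x^2-\big(s+\sigma(g_{w,j}-\bar g_w)\big)x.$$
Here $s$ is a uniform sign and the $g_{w,j}$ are independent standard Gaussians. Then $\delta=0$ and $x^*=s$.

If $T<J$, exchangeability lets us assume that each worker reads only its first $J-1$ coefficients. These form a nondegenerate Gaussian vector. As $\sigma\to\infty$, the total variation distance between the observations under $s=1$ and $s=-1$ tends to zero. For large $\sigma$ we get $\mathbb E(\hat x-s)^2\ge1/3$, so some realization proves the claim.

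### Step 2: A chain hidden in a tree

Index the coordinates by the vertices of a complete binary tree of depth $N\ge1$, with root $o$. Put $h=64N^2$ and $\varrho=1/(160N^3)$. For $v\ne o$ with parent $v^-$, define
$$d_v(x)=x_{v^-}-x_v,\qquad t_v(x)=(d_v(x)-\varrho\|x\|)_+,\qquad\psi_v=\tfrac12t_v^2.$$
Call $v$ *active* at $x$ if $t_v(x)>0$. Otherwise, $\psi_v$ has zero value and gradient at $x$.

Let $\Gamma$ consist of the $N$ non-root vertices of a root-to-leaf path, and set
$$f_\Gamma(x)=\|x\|^2-x_o+h\sum_{v\in\Gamma}\psi_v(x).$$

**Lemma 4.**
1. *At most $6/\varrho^2$ vertices are active at any point.*
2. *The gradient of $\sum_vc_v\psi_v$ is $30\max_v|c_v|$-Lipschitz.*
3. *The function $f_\Gamma$ is $1$-strongly convex. Its minimizer satisfies $x_v^*\ge\|x^*\|/(2\sqrt{N+1})>0$ for all $v\in\Gamma$.*

*Proof.* Degrees are at most three, so $\sum_vd_v(x)^2\le6\|x\|^2$. This proves part 1.

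Write $u=x/\|x\|$. The gradient $\psi_v'=t_v(d_v'-\varrho u)$, extended by zero at the origin, is Lipschitz. Almost everywhere, the Hessian of $\psi_v$ is zero if $v$ is inactive, and otherwise equals
$$(d_v'-\varrho u)(d_v'-\varrho u)^\top-\frac{\varrho t_v}{\|x\|}(\mathrm{Id}-uu^\top).$$
Summed over the active vertices, the first terms have norm at most $(\sqrt6+\sqrt6)^2=24$. By Cauchy–Schwarz and part 1, $\varrho\sum_vt_v/\|x\|\le6$. This proves part 2.

Along the path, $h\varrho\sum_{v\in\Gamma}t_v/\|x\|\le h\varrho\sqrt{6N}\le1$, which gives strong convexity. The minimizer $x=x^*$ is nonzero, since $f_\Gamma'(0)\ne0$. With $\mathbf e_v$ the coordinate vectors, stationarity reads
$$\tilde\mu x=\mathbf e_o-h\sum_{v\in\Gamma}t_v(\mathbf e_{v^-}-\mathbf e_v)\quad\text{for some }\tilde\mu\in[1,2].$$
So $x$ is supported on $N+1$ coordinates whose sum is at least $1/2$. Hence $\|x\|^2\ge1/(4(N+1))$.

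The identity $\langle f_\Gamma'(x),x\rangle=0$ gives $x_o=2\|x\|^2+h\sum_{v\in\Gamma}t_v^2$. Thus $x_o\ge\|x\|/\sqrt{N+1}$ and $x_o\ge1/(4N)$. For $v\in\Gamma$,
$$x_o-x_v\le\sum_{v'\in\Gamma}t_{v'}+N\varrho\|x\|\le\sqrt{Nx_o/h}+N\varrho\sqrt{N+1}\,x_o\le\frac{x_o}2.\qquad∎$$

Call an output $\hat x$ *successful* if some $v\in\Gamma$ of depth at least $N/2$ satisfies $\hat x_v\ge\|\hat x\|/(8\sqrt{N+1})>0$.

Any output with $\|\hat x-x^*\|\le\|x^*\|/8$ is successful. Indeed, it has $0<\|\hat x\|\le2\|x^*\|$. If it were unsuccessful, at least $(N+1)/2$ coordinates would each have error above $\|x^*\|/(4\sqrt{N+1})$, a contradiction.

A fixed output has at most $64(N+1)$ coordinates that meet the threshold. It is therefore successful for at most a fraction $64(N+1)2^{-N/2}$ of the paths.

### Step 3: The samples

Assume $h\le\kappa/120$. Let $b=C_1\sqrt\Lambda$ and $\sigma=\kappa/(120b)$, where $C_1$ is a large absolute constant. Draw $\Gamma$ uniformly, and draw independent standard Gaussian vectors $g_{w,v}\in\mathbb R^J$. Set
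$$f_{w,j}(x)=\|x\|^2-x_o+\sum_vc_{w,v,j}\psi_v(x),\qquad c_{w,v,j}=h\mathbf 1\{v\in\Gamma\}+\sigma(g_{w,v,j}-\bar g_{w,v}).\tag{15}$$
If $\max_j|g_{w,v,j}-\bar g_{w,v}|>b$, delete the noise term of the pair $(w,v)$. Then $|c_{w,v,j}|\le\kappa/60$, so every sample is $\kappa$-smooth by Lemma 4. Also $f_w=f_\Gamma$ for every regular worker, so $\delta=0$.

In $T$ rounds, at most $V=6WT/\varrho^2$ pairs $(w,v)$ are activated. Since $T\le T^*$ and $N\le\sqrt\kappa$, we have $\log(V+1)=O(\Lambda)$. When a regular worker first activates a pair, its Gaussian vector is independent of the history. So the probability of ever meeting a deleted noise term is at most $2JVe^{-b^2/2}\le1/10$. At this cost in probability, we analyze (15) without deletions.

Given $\Gamma$, the coefficient vectors are independent, and each is exchangeable in $j$. We may therefore treat each one as a *tape*: the $i$-th distinct sample on which $w$ activates $v$ receives entry $i$. This does not change the law of the interaction.

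### Step 4: A reference experiment

Fix an integer $0\le m\le J/2$. Let $\mathsf P$ be the standard Gaussian law of one worker's vectors $(g_{w,v})_v$. Given $\Gamma$, obtain $\mathsf Q$ from $\mathsf P$ by subtracting $\frac{hJ}{\sigma(J-m)}$ from the first $m$ entries of $g_{w,v}$, for each $v\in\Gamma$. The squared length of this shift is
$$\Delta^2\le4Nmh^2/\sigma^2=O(\Lambda mN^5/\kappa^2).\tag{16}$$
Under $\mathsf Q$, entry $i$ of a tape equals
$$\sigma(g_i^0-\bar g^0)+\frac{hJ}{J-m}\mathbf 1\{v\in\Gamma,\ i>m\},$$
where $g^0$ is standard Gaussian and independent of $\Gamma$. Thus the first $m$ entries reveal nothing about the path.

Let all workers use $\mathsf Q$. Fix the vectors $g^0$ and the random choices of the method, and divide time into blocks of $m+1$ rounds. The answers before a block determine the set $U$ of vertices activated up to and including its first round. A tape of a vertex outside $U$ has at most $m$ entries read by the end of the block. So the answers in the block depend on $\Gamma$ only through $\Gamma\cap U$.

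This intersection is empty or is determined by its deepest vertex, so it has at most $V+1$ possible values. As $\Gamma$ varies, there are at most $(V+1)^{\lceil T/(m+1)\rceil}$ different outputs. For a large absolute constant $C_2$, suppose that
$$N\ge C_2\Lambda,\qquad T\le\frac{(m+1)N}{C_2\Lambda}.\tag{17}$$
Then the success probability in the reference experiment is at most
$$(V+1)^{\lceil T/(m+1)\rceil}\,64(N+1)\,2^{-N/2}\le e^{-N/4}.\tag{18}$$

### Step 5: Three choices of parameters

Let $N=\lfloor N_0\rfloor$ with $N_0$ as below, where $c_1$ is a small absolute constant. In each case $N\le c_1\sqrt\kappa$, so $h\le\kappa/120$. Assume (17) for now.

**(a)** Take $m=0$ and $N_0=c_1\sqrt\kappa$, with no Byzantine workers. Then $\mathsf P=\mathsf Q$, and (18) applies directly.

**(b)** Take $m=\lfloor J/2\rfloor$ and $N_0=c_1(\kappa^2/(JW\Lambda))^{1/4}$, with no Byzantine workers. By (16), $W\Delta^2\le N/8$. The likelihood ratio of the true experiment to the reference experiment has second moment $e^{W\Delta^2}$ under the latter. By Cauchy–Schwarz and (18), the success probability is at most $e^{-N/16}$.

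**(c)** Take $m=\lfloor J/2\rfloor$ and $N_0=c_1(\alpha^2\kappa^2/(J\Lambda^2))^{1/5}$. Put $a=\alpha/10$. By (16), $\Delta^2\le a^2/(8\log(10W))$.

Make each worker Byzantine independently with probability $a$. By Markov's inequality, more than $B$ workers are chosen with probability at most $1/10$. Each Byzantine worker independently draws its vectors from the probability law proportional to $(\mathsf Q-(1-a)\mathsf P)_+$. It then follows the protocol, answering its own oracle calls from the resulting tapes.

Given $\Gamma$, the workers' vectors are independent. Their common mixture law has total variation distance $\int((1-a)\mathsf P-\mathsf Q)_+$ from $\mathsf Q$. This is zero if $\Delta=0$. Otherwise, $\log(d\mathsf P/d\mathsf Q)$ has law $\mathcal N(\Delta^2/2,\Delta^2)$ under $\mathsf P$, and $\Delta^2\le a$, so
$$\int\big((1-a)\mathsf P-\mathsf Q\big)_+\le\mathsf P\Big(\log\frac{d\mathsf P}{d\mathsf Q}>a\Big)\le e^{-a^2/(8\Delta^2)}\le\frac1{10W}.$$
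Summing over the workers, the success probability is at most $e^{-N/4}+1/10$.

In all three cases, after restoring the deletions of Step 3, the probability of success or of $|\mathcal B|>B$ is at most $3/10+e^{-N/16}\le1/2$. So some fixed problem and attack with $|\mathcal B|\le B$ make the method unsuccessful with probability at least $1/2$. By Step 2, $\mathbb E\|\hat x-x^*\|^2\ge\|x^*\|^2/128$.

### Step 6: Combining the cases

If $J$ is the largest term in (2), Step 1 proves the theorem. Otherwise, choose (a), (b) or (c) according to whether the second, third or fourth term is largest. Since $\lfloor J/2\rfloor+1>J/2$, this choice satisfies
$$(m+1)N_0/\Lambda\ge c_2T^*/\Lambda^{3/2}$$
for an absolute constant $c_2>0$.

If $N\ge C_2\Lambda$, then (17) holds for small enough $c$, and Step 5 applies. If $N<C_2\Lambda$, the left side is $O(J)$. For small enough $c$ this forces $T<J$, and Step 1 applies. ∎

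## References

[1] J. Peng, Z. Wu, Q. Ling, and T. Chen, "Byzantine-robust variance-reduced federated learning over distributed non-i.i.d. data," arXiv:2009.08161, 2020.

[2] Z. Wu, Q. Ling, T. Chen, and G. B. Giannakis, "Federated variance-reduced stochastic gradient descent with robustness to Byzantine attacks," *IEEE Trans. Signal Process.*, 2020.

[3] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," *ICLR*, 2022.

[4] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," *AISTATS*, 2023.

[5] E. Gorbunov, S. Horváth, P. Richtárik, and G. Gidel, "Variance reduction is an antidote to Byzantines," arXiv:2206.00529, 2022.

[6] N. Fedin and E. Gorbunov, "Byzantine-robust loopless stochastic variance-reduced gradient," arXiv:2303.04560, 2023.

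[7] A. Rammal, K. Gruntkowska, N. Fedin, E. Gorbunov, and P. Richtárik, "Communication compression for Byzantine robust learning: New efficient algorithms and improved rates," *AISTATS*, 2024.

[8] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," arXiv:2503.16337, 2025.

[9] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity," arXiv:2602.03329, 2026.

[10] Z. Allen-Zhu, "Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization," arXiv:1802.03866, 2018.

[11] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NeurIPS*, 2013.

[12] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," *NeurIPS*, 2015.

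[13] A. C. Wilson, B. Recht, and M. I. Jordan, "A Lyapunov analysis of accelerated methods in optimization," *J. Mach. Learn. Res.*, 2021.

[14] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, 2012.

[15] Z. Allen-Zhu, "How to make the gradients small stochastically," *NeurIPS*, 2018.

[16] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, "The complexity of making the gradient small in stochastic convex optimization," *COLT*, 2019.

[17] D. Alistarh, Z. Allen-Zhu, and J. Li, "Byzantine stochastic gradient descent," *NeurIPS*, 2018.

[18] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Mach. Learn.*, 1988.

[19] J. Regatti, H. Chen, and A. Gupta, "ByGARS: Byzantine SGD with arbitrary number of attackers," arXiv preprint, 2020.

[20] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, "Machine learning with adversaries: Byzantine tolerant gradient descent," *NeurIPS*, 2017.

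[21] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[22] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[23] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni, "Searching for a trail of evidence in a maze," *Ann. Statist.*, 2008.

[24] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Ann. Statist.*, 2018.

[25] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, 2017.

[26] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.
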